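# A Rate Dichotomy for Two-Clock Turn-Based Weighted Timed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Value Problem for weighted timed games (WTGs) asks whether the optimal cost of reaching a goal against an adversary is at most a given threshold. With two clocks it is undecidable in general, and decidable under non-Zeno conditions on the weights of cycles. We classify turn-based two-clock WTGs by the rates available to the players. If Min's rates range over a non-empty finite set $A\subset\mathbb Z$ and Max's over another such set $B$, the Value Problem is decidable if and only if $\max A\le\min B$. The decidable side allows negative weights and needs no non-Zeno condition. It follows from a more general theorem, which also implies the decidability results for one-clock WTGs with integer weights and for two-clock almost non-Zeno WTGs with non-negative weights. The undecidable side needs only one rate per player and non-negative transition weights.

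## 1 Introduction

A *timed automaton*, in the sense of Alur and Dill [1], is a finite automaton whose transitions test and reset real-valued clocks. A *weighted timed game* divides its locations between two players and attaches costs to their moves. Each transition has a fixed weight, and each location has a *rate*, paid per unit of time. Min wants to reach a goal cheaply, and Max opposes her. The *Value Problem* asks whether the infimum of the costs that Min can guarantee is at most a threshold $c$.

One line of work on this problem counts clocks. It is undecidable with three clocks [5]. With one clock it is decidable for non-negative weights [6], and for integer weights when the clock is bounded [13]. With two clocks, undecidability was first obtained with negative weights, for the existence of a strategy meeting the threshold [8]. Guilmant, Ouaknine and Vialard then proved the Value Problem undecidable with non-negative weights, even in bounded time (see [11]). For time-bounded games the value can still be approximated [16].

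A second line of work keeps the weights of cycles away from zero, so that the game can be unfolded [4, 9]. Vialard [15] showed that, with two clocks, cycles of weight exactly zero can be allowed as well. These are the *almost non-Zeno* games, and the result was extended to almost divergent games with integer weights in [11].

These results suggest that cycles of arbitrarily small non-zero weight are what makes two clocks undecidable. We show that such cycles are harmless unless they contain one particular kind of move.

| Clocks | $\max A\le\min B$ | $\max A>\min B$ |
|---|---|---|
| 1 | Decidable ([6, 13], Corollary 8) | Decidable ([6, 13], Corollary 8) |
| 2 | **Decidable** (Theorem 1) | **Undecidable** (Theorem 1) |
| $\ge3$ | Undecidable if $A\cup B$ is not a singleton (Proposition 20) | Undecidable (Theorem 1) |

*Figure 1. The Value Problem when Min's rates lie in $A$ and Max's rates lie in $B$.*

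### Contributions

Our main theorem is the following.

**Theorem 1.** *Let $A,B\subset\mathbb Z$ be finite and non-empty. For turn-based two-clock WTGs with Min's rates in $A$ and Max's rates in $B$, the Value Problem is decidable if and only if $\max A\le\min B$. This holds whether transition weights range over $\mathbb Z$ or over $\mathbb N$.*

Call a move *hot* if it passes control to the other player, resets no clock, occurs away from the clock values that guards can test, and joins a Min location to a Max location of strictly smaller rate, in either direction (Definition 6). At such a move, each player would prefer the other to do the waiting. Theorem 1 follows from the next two results.

**Theorem 2.** *Let $\mathcal G$ be a turn-based two-clock WTG with integer weights.*

1. *If no cycle of its region graph contains a hot edge, then its value function is piecewise affine with rational data, possibly with infinite pieces, and is computable.*
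2. *Suppose that its weights are non-negative and that, for some $\kappa>0$, every run following a region cycle with a hot edge has weight at least $\kappa$. The Value Problem is decidable for such games.*

**Theorem 3.** *Fix integers $a>b$. The Value Problem is undecidable for turn-based two-clock WTGs with non-negative transition weights in which every Min location has rate $a$ and every Max location has rate $b$.*

Theorem 2 implies the decidability results of [13] and [15], and removes the bounded-clock hypothesis of [13]. We do not give complexity bounds. Nor do we subsume the results of [11] on time-bounded games or on almost divergent games with negative weights.

The proof of Theorem 2 starts from two ideas that Vialard [15] uses for games of weight zero. A player who hands over control without a reset may as well wait as long as possible, and the remaining moves act on a single parameter, the circular clock difference. We show that the first idea survives whenever the move is not hot. The termination argument of [15] relies on all weights being zero, so we replace it by a convexity argument that bounds the number of affine pieces of the value. Theorem 3 uses the counter encoding of [11], with new modules that work for any two rates $a>b$.

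## 2 Definitions

A **valuation** of a finite set $\mathcal X$ of clocks is a map $\nu:\mathcal X\to\mathbb R_{\ge0}$. We write $\nu+\delta$ for the result of waiting $\delta$, and $\nu[X:=0]$ for the result of resetting the clocks in $X$. A **guard** is a conjunction of constraints $x\sim n$, with $n\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. Throughout, $M$ is an integer bounding the constants in guards.

**Definition 4.** A **(turn-based) WTG** is a tuple $\mathcal G=(L_{\mathsf{Min}},L_{\mathsf{Max}},G,\mathcal X,T,w)$. The finite set of locations is partitioned into $L_{\mathsf{Min}}$ and $L_{\mathsf{Max}}$, and $G\subseteq L_{\mathsf{Min}}$ is the set of goals. The finite set $T$ consists of transitions $t:\ell\xrightarrow{C,X}\ell'$, with $\ell\notin G$, guard $C$ and reset set $X$. The function $w$ gives an integer weight to each transition and an integer **rate** to each location outside $G$.

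In a configuration $(\ell,\nu)$, the owner of $\ell$ chooses a delay $\delta\ge0$ and a transition $t$ with $\nu+\delta\models C$. This **move** has weight $\delta w(\ell)+w(t)$ and leads to $(\ell',(\nu+\delta)[X:=0])$. A play that ends in a goal configuration $(\ell,\nu)$ pays the sum of its weights plus an **output** $w_{\mathsf{out}}(\ell,\nu)$. Outputs are zero unless stated otherwise. An infinite play pays $+\infty$. A player who cannot move loses: the payoff is $+\infty$ if this is Min and $-\infty$ if it is Max.

Strategies may depend on the whole history. The **value** $\mathsf{Val}(\ell,\nu)$ is the infimum, over Min's strategies, of the supremum of the payoffs against Max's strategies. The Value Problem asks whether $\mathsf{Val}(\ell_0,\mathbf 0)\le c$ for a given rational $c$. As usual, we assume that no deadlock is reachable from $(\ell_0,\mathbf 0)$.

We write $\operatorname{opt}$ for $\inf$ at a Min location and for $\sup$ at a Max location. The **Bellman operator** $\mathcal B$ acts on functions $F$ from configurations to $\overline{\mathbb R}=\mathbb R\cup\{\pm\infty\}$. At a goal, $\mathcal BF$ is the output. Elsewhere it is the $\operatorname{opt}$, over all moves, of the weight of the move plus $F$ at its target.

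A **subsolution** of a monotone system $F=\Phi(F)$ is any $F$ with $F\le\Phi(F)$. By the Knaster–Tarski theorem, such a system has a greatest solution, which dominates all subsolutions. The next lemma is proved for one clock in [13].

**Lemma 5.** *$\mathsf{Val}$ is the greatest solution of $F=\mathcal BF$.*

*Proof.* Decomposing strategies according to the first move shows that $\mathsf{Val}$ is a solution. Suppose $F\le\mathcal BF$ and $F(\ell,\nu)>c$. Consider the property that the accumulated weight plus $F$ at the current configuration exceeds $c$. Every move of Min preserves it, and Max always has a move that preserves it. Hence Max can ensure a payoff above $c$, and $F\le\mathsf{Val}$. ∎

A function with values in $\overline{\mathbb R}$ is **definable** if it is first-order definable without parameters in $(\mathbb R,+,<,1)$. By quantifier elimination [10], this is effectively the same as being piecewise affine with finitely many rational pieces. Discontinuities and pieces equal to $\pm\infty$ are allowed.

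Two valuations are **$M$-equivalent** if each clock has the same value in both or exceeds $M$ in both. We require outputs to be definable and invariant under $M$-equivalence. The value is then invariant as well.

The **region graph** [1] has the pairs (location, region) as vertices. An edge records a transition and the region in which it is fired. Regions are convex, and a path of this graph can be followed from every valuation of its first region.

**Definition 6.** A **handover** is a transition between two non-goal locations with different owners. It is **hot** if it resets no clock and its Min endpoint has a strictly larger rate than its Max endpoint. A **hot move** fires a hot handover at a valuation where no clock has a value in $\{0,\dots,M\}$. This depends only on the corresponding edge of the region graph, which we then also call hot. A game is **cold** if it has no hot move.

## 3 Unfolding Hot Moves

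Our main technical result is the following. It is proved in Sections 4 and 5.

**Theorem 7.** *The value function of a cold two-clock WTG with integer weights and outputs is definable and computable.*

We first derive Theorem 2 from it.

*Proof of Theorem 2.* For $o\in\{0,+\infty\}$ and $k\ge1$, let $V^o_k$ be the value of the game that stops after the $k$-th hot move, with output $o$. Put $V_0^o=o$. Split the transitions according to their guards, so that hot moves use separate transitions. Redirect every hot move into $\ell'$ to a new goal with output $V^o_k(\ell',\cdot)$. The resulting game is cold and has value $V^o_{k+1}$. By Theorem 7 and induction, every $V_k^o$ is definable and computable.

Let $R$ be the number of vertices of the region graph. Among any $R+1$ hot moves of a run, two start from the same vertex. In case 1, no run therefore has $R+1$ hot moves, and $\mathsf{Val}=V_{R+1}^{+\infty}$.

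In case 2, we have $V_k^0\le\mathsf{Val}\le V_k^{+\infty}$ at the initial configuration. Increase $k$ until $V_k^0>c$ or $V_k^{+\infty}\le c$ there. A run with $j(R+1)$ hot moves contains $j$ disjoint cycles with a hot edge, so it has weight at least $j\kappa$. For large $k$, the two stopped games thus have the same payoffs after truncation at $c+1$, and the search ends. ∎

**Corollary 8.** *The Value Problem is decidable for:*

1. *two-clock WTGs with integer weights in which every handover resets a clock;*
2. *one-clock WTGs with integer weights, whether or not the clock is bounded;*
3. *two-clock WTGs with non-negative weights that are almost non-Zeno, meaning that for some $\kappa>0$ every run following a region cycle has weight in $\{0\}\cup[\kappa,\infty)$.*

*Proof.* The games in 1 are cold. For 2, add a second clock that is reset by every transition.

For 3, take a region cycle with a hot edge. The Min endpoint of this edge has positive rate. The hot move is fired in a region that is preserved by small delays, and it resets no clock. So if the move leaving the Min endpoint has delay zero, it can be postponed slightly, and the cycle can still be completed. Hence some run following the cycle has positive weight.

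The initial valuations and delays of the runs following the cycle form a convex set, on which the weight is affine. Their weights therefore form an interval. This interval lies in $\{0\}\cup[\kappa,\infty)$ and contains a positive number, so it lies in $[\kappa,\infty)$. Theorem 2(2) applies. ∎

## 4 Reducing Cold Games to One Dimension

Fix a cold game with clocks $x,y$. A valuation is **on the grid** if at least one clock is an integer. We proceed in three steps.

- **Step 1:** Cut delays where they meet the grid.
- **Step 2:** Summarise the play between two visits to the grid by finitely many equations.
- **Step 3:** Express these equations in one real variable.

We keep strict guards throughout, since with negative weights the value can be discontinuous inside a region.

### 4.1 Cutting Delays

Call a grid valuation **far** if both clocks exceed $M$, and let $\nu_\infty=(M+1,M+1)$. We change the rules as follows.

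- A player who is waiting stops at the next grid valuation and moves again from there.
- A clock that reaches $M+2$ is set back to $M+1$.
- As an exception, a delay from a far valuation is not cut, and the move leads to the valuation $\nu_\infty[X:=0]$.

These changes only split a move into finitely many moves of the same player, and replace valuations by $M$-equivalent ones. By the last rule, nobody can wait forever. So the value is unchanged. Lemma 5 holds for the new rules with the same proof, and valuations now lie in $[0,M+2)^2$.

### 4.2 Summarising a Segment

Fix a valuation $\nu$, and let $\tau$ be the least positive delay that brings it to the grid. Put $I=(0,\tau)$ if $\nu$ is on the grid, and $I=[0,\tau)$ otherwise. The same transitions are enabled at all points of $\nu+I$. Such a transition is an **exit** if it resets a clock or enters a goal, and is **inner** otherwise. Since the game is cold, no inner transition is a hot handover.

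Let $Y$ assign payoffs to grid configurations, and agree with the output at all goal configurations. The **segment game** starts from $(\ell,\nu+\theta)$ with $\theta\in I$. It ends, with output $Y$, when an exit is taken or a player waits until $\nu+\tau$. For an exit $t:\ell\xrightarrow{C,X}\ell'$ and a location $\ell$, put
$$e_t(\theta)=w(t)+Y_{\ell'}\big((\nu+\theta)[X:=0]\big),\qquad z_\ell=Y_\ell(\nu+\tau).$$

For each non-goal location $\ell$, introduce an unknown $\Lambda_\ell$. Introduce also an unknown $W_{\ell,r}$ for each rate $r$ of the game with $\operatorname{opt}(r,w(\ell))=r$. In the equations below, $t$ ranges over enabled transitions leaving $\ell$, and $\ell'$ is its target. The symbol $\operatorname{Lim}$ means $\liminf$ for Min and $\limsup$ for Max.

$$\Lambda_\ell=\operatorname{opt}\begin{cases}z_\ell\\ \operatorname{Lim}_{\theta\uparrow\tau}e_t(\theta)&t\text{ an exit}\\ w(t)+\Lambda_{\ell'}&t\text{ inner}\end{cases}\tag{1}$$

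$$W_{\ell,r}=\operatorname{opt}\begin{cases}r\tau+\Lambda_\ell\\ \operatorname{opt}_{\theta\in I}\big(r\theta+e_t(\theta)\big)&t\text{ an exit}\\ w(t)+W_{\ell',\operatorname{opt}(r,w(\ell'))}&t\text{ inner, not a handover}\end{cases}\tag{2}$$

The index $r$ remembers the best rate at which the current player has been able to wait. Inner handovers occur only in (1), because they can be postponed to the end of the segment.

**Lemma 9.** *Let $U_\ell(\theta)$ solve the Bellman equations of the segment game, and put*
$$\Lambda_\ell=\lim_{\theta\uparrow\tau}U_\ell(\theta),\qquad W_{\ell,r}=\operatorname{opt}_{\theta\in I}\big(r\theta+U_\ell(\theta)\big).$$

1. *The limits exist, and $(\Lambda,W)$ solves (1)–(2).*
2. *If $U$ is the value of the segment game and every $e_t$ is piecewise affine, then $(\Lambda,W)$ is the greatest solution.*

The proof is in Appendix A.1.

We now treat $Y$ as unknown as well. For each grid valuation $\nu$ that is not far, take a copy of (1)–(2) and the equations
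$$Y_\ell(\nu)=\operatorname{opt}\Big(\{W_{\ell,w(\ell)}(\nu)\}\cup\{w(t)+Y_{\ell'}(\nu[X:=0]):t\text{ enabled at }\nu\}\Big).\tag{3}$$
For each far valuation $\nu$, take
$$Y_\ell(\nu)=\operatorname{opt}\{\delta w(\ell)+w(t)+Y_{\ell'}(\nu_\infty[X:=0]):\delta\ge0,\ t\text{ enabled at }\nu_\infty\}.\tag{4}$$

**Lemma 10.** *If the greatest solution $(Y,\Lambda,W)$ of (1)–(4) is piecewise affine, then $\mathsf{Val}=Y$ on the grid. Off the grid, $\mathsf{Val}$ is the value of the segment game with output $Y$.*

*Proof.* By Lemmas 5 and 9(1), $\mathsf{Val}$ gives a solution of (1)–(4). Hence $\mathsf{Val}\le Y$ on the grid. Extend $Y$ to a function $F$ on all configurations, using the values of the segment games. On each segment $\mathsf{Val}$ is a subsolution of the segment game, so $\mathsf{Val}\le F$ everywhere.

Conversely, $F$ satisfies the Bellman equations for the rules of Section 4.1. This holds off the grid by construction, and at far valuations by (4). At other grid valuations, Lemma 9(2) shows that $W_{\ell,w(\ell)}$ is the optimum over moves with positive delay, so (3) is the Bellman equation. Lemma 5 gives $F\le\mathsf{Val}$. ∎

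### 4.3 Sweep Systems

**Definition 11.** A **sweep system** on a bounded open interval $J$ has a finite set $Q$ of nodes. Each node $q$ has an unknown $f_q:J\to\overline{\mathbb R}$ and an equation of one of the following kinds.

- **Terminal:** $f_q$ is a given piecewise-affine function.
- **Choice:** $f_q$ is the minimum, or the maximum, of $c_e+f_{q'}$ over a non-empty finite set of edges $e=(q,q')$. Each cost $c_e$ is an affine function.
- **Sweep:** $f_q(\Delta)$ is the infimum, or the supremum, of $f_{q'}$ over the points of $J$ strictly on one fixed side of $\Delta$.
- **Limit:** $f_q(\Delta)$ is the $\liminf$, or the $\limsup$, of $f_{q'}$ at $\Delta$ from one fixed side.
- **Scalar:** $f_q$ is constant, with value $\varphi_q(f)$ for a monotone functional $\varphi_q$.

Sweep and limit nodes have one edge $(q,q')$, of cost zero. Terminal and scalar nodes have none. The system is **effective** if $J=(0,1)$, its terminals and costs are definable, and each $\varphi_q$ is given by a formula of $(\mathbb R,+,<,1)$ with symbols for the unknowns.

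**Lemma 12.** *Equations (1)–(4) form an effective sweep system, after adding nodes for subexpressions.*

*Proof.* The grid in $[0,M+2)^2$ consists of finitely many integer points and open unit sides. The unknowns at integer points and at far valuations are scalar nodes. Following [15], parametrise each side by the fractional part $\Delta\in(0,1)$ of $y-x$.

Let $\nu$ range over a side that is not far. Then $\tau=1-\Delta$ if $x$ is an integer, and $\tau=\Delta$ if $y$ is. The valuation $\nu+\tau$ lies on a fixed side, with the same $\Delta$. A transition without delay preserves $\Delta$ or leads to a fixed integer point. An exit that resets both clocks contributes $\operatorname{opt}(0,r\tau)+w(t)+Y_{\ell'}(\mathbf 0)$ to (2), and $w(t)+Y_{\ell'}(\mathbf 0)$ to (1). All these terms are edges of choice nodes. Transitions into goals give definable terminals.

An exit that resets one clock, taken at time $\theta$, leads to a fixed side, with the following parameter $\Delta'$.

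| Integer clock | Clock reset | $\Delta'$ | Range of $\Delta'$ | As $\theta\uparrow\tau$ |
|---|---|---|---|---|
| $x$ | $x$ | $\Delta+\theta$ | $(\Delta,1)$ | $\Delta'\uparrow1$ |
| $x$ | $y$ | $1-\theta$ | $(\Delta,1)$ | $\Delta'\downarrow\Delta$ |
| $y$ | $x$ | $\theta$ | $(0,\Delta)$ | $\Delta'\uparrow\Delta$ |
| $y$ | $y$ | $\Delta-\theta$ | $(0,\Delta)$ | $\Delta'\downarrow0$ |

In each case, $r\theta$ is an affine function of $\Delta$ plus an affine function of $\Delta'$. So the exit term in (2) is a sweep between two edges with affine costs. The exit term in (1) uses a limit node or a scalar node. ∎

**Theorem 13.** *The greatest solution of an effective sweep system is definable and computable.*

We prove this in Section 5.

*Proof of Theorem 7.* By Lemma 12, Theorem 13 and Lemma 10, the value on the grid is definable and computable. For $\nu$ off the grid, $\mathsf{Val}(\ell,\nu)=U_\ell(0)=W_{\ell,w(\ell)}$. By Lemma 9(2), this is a coordinate of the greatest solution of the finite system (1)–(2), whose data are definable functions of $\nu$. It is therefore effectively definable. Invariance under $M$-equivalence extends the result to all valuations. ∎

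## 5 Solving Sweep Systems

We will bound the number of affine pieces of the greatest solution. Call a system **regular** if it has no scalar nodes, its terminals are real affine functions, and the cost of each simple cycle is non-zero at every point of $J$.

For a regular system and $Z\in\mathbb R^Q$, define the **static operator** $\Phi_q(\Delta,Z)$ by forbidding $\Delta$ to move. At a terminal it is the given value. At a choice node it is the minimum or maximum of $c_e(\Delta)+Z_{q'}$. At a sweep or limit node it is $Z_{q'}$.

**Lemma 14.** *In a regular system, let $\Delta\in J$, and let $Z^+,Z^-\in\mathbb R^Q$ satisfy $\max_q(Z^+_q-Z^-_q)>0$. Then some node $q$ attaining this maximum has $Z_q^+>\Phi_q(\Delta,Z^+)$ or $Z_q^-<\Phi_q(\Delta,Z^-)$.*

*Proof.* Suppose not, and let $q$ attain the maximum. Then $q$ is not a terminal, and it has an edge $e=(q,q')$ with
$$Z_q^+\le c_e(\Delta)+Z^+_{q'},\qquad Z_q^-\ge c_e(\Delta)+Z^-_{q'}.$$
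Indeed, at a minimum we take an edge that is optimal for $Z^-$, and at a maximum one that is optimal for $Z^+$. Thus $q'$ also attains the maximum, and both inequalities are equalities. Repeating this gives a simple cycle whose cost at $\Delta$ is zero, a contradiction. ∎

The next proof compares upper and lower limits, as in the method of Barles and Perthame [2].

**Lemma 15.** *Every bounded solution $f$ of a regular system is continuous.*

*Proof.* Fix $\Delta$. Let $Z_q^+$ and $Z_q^-$ be the limits of $\sup_Of_q$ and $\inf_Of_q$ as the open interval $O\ni\Delta$ shrinks to $\Delta$. At terminal, choice and limit nodes,
$$Z_q^+\le\Phi_q(\Delta,Z^+),\qquad Z_q^-\ge\Phi_q(\Delta,Z^-).\tag{5}$$

At an inf-sweep, the first inequality is clear. For $\Delta_1,\Delta_2\in O$, the ranges of the two infima differ only inside $O$. Hence $f_q(\Delta_1)\ge\min(f_q(\Delta_2),\inf_Of_{q'})$, and so $Z_q^-\ge\min(Z_q^+,Z_{q'}^-)$. Thus (5) holds whenever $Z_q^+>Z_q^-$. Sup-sweeps are symmetric. Lemma 14 now gives $Z^+=Z^-$. ∎

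The following lemma is the heart of the proof. It removes sweeps one at a time, much as the one-clock algorithms of [6, 14, 7] remove locations in which time can elapse. Those algorithms select a location of extremal rate. Here $\Delta$ moves in both directions and edge costs depend on it, so we find the sweep to remove by convexity.

**Lemma 16.** *Consider a regular system with $n$ nodes and $\Pi$ simple paths, counting paths of length zero. Put $C=9\Pi^2(2n+1)$. For every bounded solution $f$, the interval $J$ can be cut into at most $C^{n+1}$ intervals on which $f$ is affine. Each slope is that of the cost of a simple path, plus either zero or the slope of a terminal.*

*Proof.* By Lemma 15, $f$ is continuous. So $f_q=f_{q'}$ at a limit node, $f_q\le f_{q'}$ at an inf-sweep, and $f_q\ge f_{q'}$ at a sup-sweep. At every sweep, $f_q$ is monotone, and it is constant near each point where $f_q\ne f_{q'}$.

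Let $J'\subseteq J$ be an open interval. Suppose that $k$ sweeps are declared *active* and that all the others are constant on $J'$. We show by induction on $k$ that $f$ has at most $C^{k+1}$ pieces on $J'$, with the stated slopes. Regard the inactive sweeps as constant terminals in $\Phi$. This only deletes edges, so Lemma 14 still applies.

*The static solution.* Choose $K>\sup_{q,\Delta}|f_q(\Delta)|$. For $\Delta\in J'$, consider the equations
$$S_q=\max\big(-K,\min(K,\Phi_q(\Delta,S))\big).$$
They have a solution by monotonicity. Any solution satisfies $S_q\le\Phi_q(\Delta,S)$ when $S_q>-K$, and $S_q\ge\Phi_q(\Delta,S)$ when $S_q<K$. By Lemma 14, the solution $S(\Delta)$ is therefore unique. It is bounded and has a closed graph, so it is continuous.

From $q$, follow optimal edges until reaching a terminal or a node with value $\pm K$. No node repeats, since no simple cycle has cost zero. Hence $S_q(\Delta)$ lies on one of at most $3\Pi$ fixed lines, all with slopes as stated. Their crossings cut $J'$ into at most $9\Pi^2$ open intervals, on each of which $S$ is affine. Fix one of these intervals.

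*The excess over the static solution is convex.* Put
$$D(\Delta)=\max\big(0,\ \max_q(f_q(\Delta)-S_q(\Delta))\big).$$
Suppose $D(\Delta)>0$. At every maximising node we have $S_q<f_q<K$, and so $S_q\ge\Phi_q(\Delta,S)$. By Lemma 14, some maximising node has $f_q>\Phi_q(\Delta,f)$. This node is an active sup-sweep, and $f_q$ is constant near $\Delta$. Call it a *witness* at $\Delta$.

Near $\Delta$, the function $f_q-S_q$ is then affine, lies below $D$, and touches $D$ at $\Delta$. When $D(\Delta)=0$, the zero function has the same properties. A continuous function with such a local support at every point is convex. Otherwise, its excess over some chord would have a positive maximum, and the leftmost maximiser would have no local support.

*Removing a sweep.* Suppose that $q$ is a witness at both $\Delta_1$ and $\Delta_2$. The lines $f_q(\Delta_1)-S_q$ and $f_q(\Delta_2)-S_q$ are parallel supporting lines of the convex function $D$. They must coincide, so $f_q(\Delta_1)=f_q(\Delta_2)$. Since $f_q$ is monotone, it is constant on the convex hull $J_q$ of the points at which $q$ is a witness.

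Apply the same argument to $S-f$. It gives each active inf-sweep $q$ an interval $J_q$ on which $f_q$ is constant. Outside these $k$ intervals, some of which may be empty, we have $f=S$.

Their endpoints cut our interval into at most $2k+1$ open parts. On each part, either $f=S$ is affine, or an active sweep is constant and the induction hypothesis applies. For $k=0$, only the first case occurs. In total there are at most $9\Pi^2(2k+1)C^k\le C^{k+1}$ pieces. ∎

It remains to deal with cycles of cost zero, infinite values and scalar nodes.

*Proof of Theorem 13.* Let $f$ be the greatest solution. The *critical points* are $0$, $1$, the breakpoints of terminals, and the zeros of those simple-cycle costs that are not identically zero. They form a finite computable set. Let $J\subset(0,1)$ be an open interval whose closure contains no critical point.

*Localisation.* Define a system on $J$ as follows. Replace each scalar node by a terminal with its value under $f$. Replace each sweep by a choice between a sweep over $J$ and a constant terminal. The constant is the optimum of $f_{q'}$ over the part of $(0,1)\setminus J$ on the relevant side.

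The restriction of $f$, extended to the new nodes, solves this local system. It is in fact its greatest solution. If $g\ge f$ is another local solution, then the function equal to $g$ on $J$ and to $f$ elsewhere is a subsolution of the original system, by monotonicity. So $g\le f$.

*Perturbation.* For $\varepsilon>0$, subdivide each edge $(q,q')$ of the local system by a new node with right-hand side
$$\max(-1/\varepsilon,\ \varepsilon+f_{q'}).$$
Let $f^\varepsilon$ be the greatest solution. It dominates $f$ and decreases as $\varepsilon\downarrow0$. Every simple cycle now costs $c+j\varepsilon$ with $j\ge1$, where $c$ is identically zero or is bounded away from zero on $J$. For small $\varepsilon$, no such cost vanishes on $J$.

At non-terminal nodes, $f^\varepsilon$ is bounded below. Let $Q_\infty$ be the set of nodes at which it is not bounded above. A terminal in $Q_\infty$ equals $+\infty$. A minimum choice in $Q_\infty$ has all its successors in $Q_\infty$, and every other non-terminal node in $Q_\infty$ has at least one. So the function equal to $+\infty$ on $Q_\infty$ and to $-\infty$ elsewhere is a subsolution. Hence $f^\varepsilon\equiv+\infty$ on $Q_\infty$.

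Delete $Q_\infty$ and the terminals equal to $-\infty$, together with their edges. The equations of the remaining nodes still hold, and we obtain a bounded solution of a regular system. By Lemma 16, its components have at most $N$ pieces, with slopes in a finite set $\Sigma\subset\mathbb Q$. Both $N$ and $\Sigma$ can be computed from the original system, independently of $J$ and $\varepsilon$.

*Passing to the limit.* The finite components share a Lipschitz constant. So, as $\varepsilon\downarrow0$, each component stays equal to $+\infty$, tends uniformly to $-\infty$, or converges uniformly to a real function. In the last case, the limit has at most $N$ pieces with slopes in $\Sigma$: take a subsequence along which the slopes are fixed and the breakpoints converge.

Choices, sweeps and one-sided limits commute with these kinds of convergence. The limit therefore solves the local system. It dominates $f$, so it equals $f$.

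*Computation.* Let $J$ grow to the interval between two consecutive critical points. On that interval, each $f_q$ is identically $+\infty$, identically $-\infty$, or has at most $N$ pieces with slopes in $\Sigma$.

Functions of this form, with arbitrary values at the critical points, fall into finitely many families. Each family is parametrised by breakpoints, intercepts and point values. Since the slopes in a family are fixed rationals, linear arithmetic can express that given parameters describe a solution. Finally, $f_q(\Delta)$ is the largest value taken at $(q,\Delta)$ by any of these solutions. This is an effective definition of $f$. ∎

## 6 Undecidability with One Rate per Player

Fix integers $a>b$ and put $d=a-b$. All Min locations in this section have rate $a$, and all Max locations have rate $b$. We reduce from the halting problem for deterministic two-counter machines [12]. As in [5, 11], Min may stop the simulation at a penalty that tends to zero as the simulation proceeds.

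### 6.1 Basic Modules

Let $H\ge1$ be an integer, fixed later. A module is entered with $(x,y)=(u,0)$, where the **register** $u$ lies in $[0,H]$. It **computes** $f$ if its value is $f(u)$. Each module also has a copy with the two clocks exchanged, which we use without mention.

Transitions guarded by $y=0$ let us take minima and maxima and add integer constants.

A **lap**, in the style of [3], consists of two forced moves. Wait until $x=2H$ and reset $x$; then wait until $y=2H$ and reset $y$. This restores the register, and the delays are $2H-u$ and $u$. If Max and then Min own the two locations, the weight is $2Hb+du$. In the other order it is $2Ha-du$. We cancel the constant by a transition weight. Laps can thus add any integer multiple of $du$ to a computed function.

Put $\lambda=0$ if $b>0$. Otherwise, let $\lambda$ be a multiple of $d$ with $b+\lambda>0$. Set $\alpha=a+\lambda$ and $\beta=b+\lambda$, so that $\alpha>\beta>0$.

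Given modules computing $g$ and $f$, a **Max step** works as follows. Max waits $\delta$ and hands over to Min, with guard $y\le H$ and no reset. Min has two options.

- *Accept.* She takes a transition with guard $y\le H$ that resets $x$. The new register is some $v\in[\delta,H]$. Laps add $\lambda v$, and the play enters $f$.
- *Reject.* She waits until $x=2H$ and resets $x$, then waits until $y=2H$ and resets $y$. This restores $u$, at a total weight of $2Ha-d\delta$. We cancel the constant, and the play enters $g$.

A **Min step** is the same with the players exchanged. The two steps compute, respectively,
$$\sup_{0\le\delta\le H}\min\Big(g(u)-d\delta,\ \ \beta\delta+\inf_{\delta\le v\le H}\big(\alpha(v-\delta)+f(v)\big)\Big),\tag{6}$$
$$\inf_{0\le\delta\le H}\max\Big(g(u)+d\delta,\ \ \alpha\delta+\sup_{\delta\le v\le H}\big(\beta(v-\delta)+f(v)\big)\Big).\tag{7}$$
These depend on $u$ only through $g(u)$. For bounded $f$, they therefore inherit any Lipschitz constant of $g$, and they are non-decreasing if $g$ is.

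**Lemma 17.** *Every affine function with rational slope and integer intercept is computed by an acyclic module.*

*Proof.* Letting Max wait until $x=2H$ and cancelling the constant computes $-bu$. Using laps, we obtain $f(v)=(jd-\beta)v$ and $g(u)=kdu$ for all integers $0\le k\le j$. With these choices, (6) equals
$$\sup_{0\le\delta\le H}\min(kdu-d\delta,\ jd\delta)=\Big(kd-\frac{kd}{j+1}\Big)u.$$
These slopes represent every rational number modulo $d\mathbb Z$. Further laps and a constant finish the construction. ∎

In the games below, cycles pass only through choices without delay and through accepted steps, all of which have non-negative total weight. Min can always reach the goal in a bounded number of moves. All computed functions are therefore bounded.

### 6.2 Testing the Register

For $P\subseteq\{2,3,5\}$, let $D_P$ be the set of reciprocals of products of elements of $P$, with repetitions allowed and including $1$.

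**Lemma 18.** *There is a positive multiple $\sigma$ of $d$ such that, for all large $H$ and every $P$, some module computes a function $T_P(u)=-\sigma u+E_P(u)$ with the following properties. The function $E_P$ is non-negative, has a Lipschitz constant independent of $H$, and has $D_P$ as its set of zeros in $(0,H]$.*

*Proof.* For rationals $\rho,\rho'>\alpha$, a Min step *of type $(\rho,\rho')$* has *ratio* $\gamma=\rho/(\rho'-\alpha)$ and uses $g(u)=-(\rho+d\gamma)u$. Write its continuation as $-\rho'v+E'(v)$ and its value as $-\rho u+E(u)$. With $\xi=\delta-\gamma u$, formula (7) becomes
$$E(u)=\inf_{0\le\delta\le H}\max\Big(d\xi,\ -(\rho'-\alpha)\xi+\sup_{\delta\le v\le H}\big(E'(v)-(\rho'-\beta)(v-\delta)\big)\Big).$$
Taking $v=\delta$ gives
$$E(u)\ge\inf_{0\le\delta\le H}\max\big(d\xi,\ -(\rho'-\alpha)\xi+E'(\delta)\big).\tag{8}$$
We record three consequences.

(i) We have $\inf E\ge\frac{d}{d+\rho'-\alpha}\inf E'$. To see this, take the convex combination of the two terms in (8) that cancels $\xi$.

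(ii) If $E'$ is continuous and non-negative and $E(u)=0$, then $\gamma u\le H$ and $E'(\gamma u)=0$. Indeed, the infimum in (8) is attained, and both terms are non-positive only if $\xi=0$ and $E'(\delta)=0$.

(iii) Suppose that $E'(v)\le\eta(v-\gamma u_0)$ on $[\gamma u_0,H]$, where $0\le\eta\le\rho'-\beta$. Then, for $u\ge u_0$ and $\xi\ge0$ with $\gamma u+\xi\le H$,
$$E(u)\le\max\big(d\xi,\ \eta\gamma(u-u_0)-(\rho'-\alpha-\eta)\xi\big).$$
Indeed, after substituting the bound on $E'$, the inner supremum is attained at $v=\delta$.

*Construction.* For $p\in\{2,3,5\}$, put
$$\sigma_p=\frac{\alpha p(\sigma-\alpha)}{p(\sigma-\alpha)-\sigma}.$$
Steps of types $(\sigma,\sigma_p)$ and $(\sigma_p,\sigma)$ have ratios $\gamma_1$ and $\gamma_2$ with $\gamma_1\gamma_2=p$. As $\sigma\to\infty$, we have $\sigma_p\to\alpha p/(p-1)$ and $\gamma_2\to0$. Choose a multiple $\sigma\ge\beta+1+5d$ of $d$ such that $\sigma_p>\alpha$ and $\gamma_2\le1/2$ for all three primes. Let $H$ be at least each $\gamma_1$.

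In the module $T_P$, Min either stops with payoff $-\sigma u+|u-1|$, or chooses $p\in P$, goes through these two steps, and returns to $T_P$. The stopping payoff is a maximum of two affine functions from Lemma 17. The Lipschitz bound follows from the remark after (7).

*Lower bound.* The factor in (i) is less than $1$. If $\inf E_P$ were negative, each of Min's finitely many options would have a strictly larger infimum, which is impossible. So $E_P\ge0$, and by (i) the same holds between the two steps.

If $E_P(u)=0$ with $u>0$ and $u\ne1$, then (ii) gives $p\in P$ with $pu\le H$ and $E_P(pu)=0$. This can be repeated only finitely often, so it ends at $1$. Hence $u\in D_P$.

*Upper bound.* For $u_0\in D_P$, we show that $E_P(u)\le u-u_0$ on $[u_0,H]$. We use induction on the number of prime factors of $1/u_0$. For $u\ge1$, Min stops; this covers $u_0=1$. For $u<1$, choose $p\in P$ with $pu_0\in D_P$.

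Let $E_1$ be the function $E$ of the second step, and let $v\in[\gamma_1u_0,H]$. By the induction hypothesis, (iii) applies to this step with base point $\gamma_1u_0$ and $\eta=1$. Take
$$\xi=\frac{\gamma_2(v-\gamma_1u_0)}{\sigma-\beta-1}.$$
This is allowed, since $\gamma_2v+\xi\le2\gamma_2v\le H$. The two terms in (iii) are then equal, and
$$E_1(v)\le\eta_1(v-\gamma_1u_0),\qquad\text{where }\eta_1=\frac{d\gamma_2}{\sigma-\beta-1}\le d<\sigma_p-\beta.$$
Now apply (iii) to the first step, with $\eta=\eta_1$ and $\xi=0$. It gives
$$E_P(u)\le\frac{pd}{\sigma-\beta-1}(u-u_0)\le u-u_0.$$
In particular $E_P(u_0)=0$. ∎

### 6.3 Simulating the Machine

Choose a multiple $s>2\beta$ of $d$ that exceeds the Lipschitz constants of all the $E_P$. By adding $(s+\sigma)u$ with laps, we compute
$$\mathsf{Test}_P(u)=su+E_P(u),$$
which is continuous and non-decreasing. The **excess** of a function $f$ at $u$ is $f(u)-su$.

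**Lemma 19.** *Let $m\in(0,3/5]$ be rational, and let $H$ be large enough. From a module computing a bounded function $f$, we can build one computing a continuous non-decreasing function $\mathsf{Mul}_mf$. Suppose also that $f$ is continuous and non-decreasing, with excess $E'$, and let $E$ be the excess of $\mathsf{Mul}_mf$. Then, for $0<u\le1$,*
$$E(u)\le\max(0,E'(mu)),\qquad\text{and}\qquad E'(mu)>0\ \Rightarrow\ E(u)>0.$$

*Proof.* For rationals $\rho,\rho'>0$, a Max step *of type $(\rho,\rho')$* has ratio $\gamma=\rho/(\rho'+\beta)$ and uses $g(u)=(\rho+d\gamma)u$. Its value is continuous and non-decreasing.

Suppose its continuation $\rho'v+e(v)$ is continuous and non-decreasing. The inner infimum in (6) is then attained at $v=\delta$. With $\xi=\delta-\gamma u$, the value minus $\rho u$ is
$$\sup_{0\le\delta\le H}\min\big(-d\xi,\ (\rho'+\beta)\xi+e(\delta)\big).$$
Assume $0<\gamma u\le H$. The second term is non-decreasing in $\delta$, so this quantity is at most $\max(0,e(\gamma u))$. If $e(\gamma u)>0$, a small negative $\xi$ makes both terms positive.

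Since $m(s+\beta)/s<1$, there is a rational $s_m>0$ with $s_m/(s_m+\beta)=m(s+\beta)/s$. Compose steps of types $(s,s_m)$ and $(s_m,s)$. Their ratios have product $m$, and it suffices that $H$ be at least the first ratio. ∎

*Proof of Theorem 3.* Take a deterministic two-counter machine with initial state $q_0$. Following [11], we encode counters $c_1,c_2$ after $n$ instructions by $u=2^{-c_1}3^{-c_2}5^{-n}$.

For a state $q$, let $p\in\{2,3\}$ be the prime of the counter that it acts on, and let $P=\{2,3,5\}$. The module $f_q$ is the minimum of the stopping payoff $(s+1)u$ and the following options.

- If $q$ increments and goes to $q'$, the option is $\mathsf{Mul}_{1/(5p)}f_{q'}$.
- If $q$ goes to $q'$ on zero, and otherwise decrements and goes to $q''$, the options are
$$\mathsf{Mul}_{1/5}\max(\mathsf{Test}_{P\setminus\{p\}},f_{q'})\qquad\text{and}\qquad\mathsf{Mul}_{p/5}\max(\mathsf{Test}_P,f_{q''}).$$
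- If $q$ halts, there is no further option.

Fix $H$ large enough for Lemmas 18 and 19. All the $f_q$ are continuous and non-decreasing, so Lemma 19 applies to every option.

Let $(q_n,u_n)$ encode the run of the machine, starting with $u_0=1$, and let $e_n$ be the excess of $f_{q_n}$ at $u_n$. At a branching instruction, Lemma 18 shows that the test has excess zero in the correct option and positive excess in the other. By Lemma 19, at every non-halting state of the run,
$$e_n\le\max(0,e_{n+1}),\qquad e_{n+1}>0\Rightarrow e_n>0.$$
Stopping gives $e_n\le u_n\le5^{-n}$. If the machine runs forever, then $e_0\le5^{-n}$ for all $n$, so $e_0\le0$. If it halts at step $n$, then $e_n=u_n>0$, so $e_0>0$. Thus $f_{q_0}(1)\le s$ if and only if the machine does not halt. An initial move of Min with guard $x=1$ that resets $y$ sets the register to $1$, at cost $a$.

It remains to remove negative transition weights. Use a single goal location and a fresh copy of each affine module. The only non-zero transition weights on cycles then belong to the laps that add $\lambda v$. These laps occur only if $b\le0$, and their transition weight is $-2Hb\ge0$.

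Number the strongly connected components of the location graph in topological order, and let $h(\ell)$ be the number of the component of $\ell$. Add $K(h(\ell')-h(\ell))$ to each transition from $\ell$ to $\ell'$, for a large integer $K$. All transition weights become non-negative. Every play from the initial location to the goal gains the same constant, which we add to the threshold $s+a$. ∎

*Proof of Theorem 1.* If $\max A\le\min B$, every game in the class is cold, and Theorem 2(1) applies. Otherwise, apply Theorem 3 with $a=\max A$ and $b=\min B$. ∎

The decidable side of the dichotomy does not extend to a third clock.

**Proposition 20.** *With three clocks, the conclusion of Theorem 3 holds for all integers $a\ne b$.*

The proof is in Appendix A.2.

## References

[1] R. Alur and D. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.

[2] G. Barles and B. Perthame. Discontinuous solutions of deterministic optimal stopping time problems. *RAIRO Modélisation Mathématique et Analyse Numérique* 21, 1987.

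[3] P. Bouyer, T. Brihaye and N. Markey. Improved undecidability results on weighted timed automata. *Information Processing Letters* 98, 2006.

[4] P. Bouyer, F. Cassez, E. Fleury and K. G. Larsen. Optimal strategies in priced timed game automata. FSTTCS 2004.

[5] P. Bouyer, S. Jaziri and N. Markey. On the value problem in weighted timed games. CONCUR 2015.

[6] P. Bouyer, K. G. Larsen, N. Markey and J. I. Rasmussen. Almost optimal strategies in one clock priced timed games. FSTTCS 2006.

[7] T. Brihaye, G. Geeraerts, A. Haddad, E. Lefaucheux and B. Monmege. One-clock priced timed games with negative weights. arXiv:2009.03074.

[8] T. Brihaye, G. Geeraerts, S. N. Krishna, L. Manasa, B. Monmege and A. Trivedi. Adding negative prices to priced timed games. CONCUR 2014. arXiv:1404.5894.

[9] D. Busatto-Gaston, B. Monmege and P.-A. Reynier. Optimal reachability in divergent weighted timed games. FoSSaCS 2017. arXiv:1701.03716.

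[10] J. Ferrante and C. Rackoff. A decision procedure for the first order theory of real addition with order. *SIAM Journal on Computing* 4, 1975.

[11] Q. Guilmant, J. Ouaknine, I. Vialard and A. Wuttke. (Un)Decidability of two-clock weighted timed games. arXiv:2507.10550.

[12] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] B. Monmege, J. Parreaux and P.-A. Reynier. Decidability of one-clock weighted timed games with arbitrary weights. arXiv:2207.01608.

[14] M. Rutkowski. Two-player reachability-price games on single-clock timed automata. arXiv:1107.1199.

[15] I. Vialard. Deciding the value of two-clock almost non-Zeno weighted timed games. arXiv:2508.00014.

[16] I. Vialard and J. Ouaknine. Approximating the value of time-bounded weighted timed games. arXiv:2610.21487.

## A Deferred Proofs

### A.1 Proof of Lemma 9

**Part 1.** Let $h_\ell(\theta)$ be the optimum of $e_t(\theta)$ over exits and of $w(t)+U_{\ell'}(\theta)$ over inner transitions. The Bellman equation reads
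$$w(\ell)\theta+U_\ell(\theta)=\operatorname{opt}\Big\{w(\ell)\tau+z_\ell,\ \operatorname*{opt}_{\theta\le\theta'<\tau}\big(w(\ell)\theta'+h_\ell(\theta')\big)\Big\}.\tag{9}$$
Thus $w(\ell)\theta+U_\ell(\theta)$ is non-decreasing at Min locations and non-increasing at Max locations. So the limits $\Lambda_\ell$ exist, and letting $\theta\uparrow\tau$ in (9) gives (1).

We prove (2) for Min; the case of Max is symmetric. Since $r\le w(\ell)$, equation (9) gives
$$W_{\ell,r}=\min\Big(r\tau+z_\ell,\ \inf_{\theta\in I}\big(r\theta+h_\ell(\theta)\big)\Big).$$
Exits contribute the terms listed in (2). An inner transition contributes $w(t)+\inf_\theta(r\theta+U_{\ell'}(\theta))$, and there are three cases.

- If $\ell'$ belongs to Min and $r\le w(\ell')$, the infimum is $W_{\ell',r}$.
- If $\ell'$ belongs to Min and $r>w(\ell')$, then both $r\theta+U_{\ell'}(\theta)$ and $w(\ell')\theta+U_{\ell'}(\theta)$ are non-decreasing. Their infima are taken at $\theta=0$, or as $\theta\downarrow0$, so both equal $W_{\ell',w(\ell')}$.
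- If $\ell'$ belongs to Max, then $r\le w(\ell)\le w(\ell')$, because the handover is not hot. So $r\theta+U_{\ell'}(\theta)$ is non-increasing, and its infimum is $r\tau+\Lambda_{\ell'}$.

By (1), the terms from the last case and the term $r\tau+z_\ell$ are all at least $r\tau+\Lambda_\ell$. By the definition of $W$, we have $r\tau+\Lambda_\ell\ge W_{\ell,r}$. We may therefore replace these terms by $r\tau+\Lambda_\ell$, which gives (2).

**Part 2.** Let $(\Lambda',W')$ be any solution of (1)–(2).

*We have $\Lambda'\le\Lambda$.* Let Max always choose an option that attains the maximum in (1) for $\Lambda'$, taking transitions without delay. Along a finite play from $\ell$, the number $\Lambda'_\ell$ is at most the total weight of the inner transitions plus the final term, which is $z_{\ell''}$ for the last location $\ell''$ or $\lim e_t$ for the exit taken.

Near $\tau$, each $e_t$ is affine or constantly infinite. So, for $\varepsilon>0$ and a start close enough to $\tau$, each exit pays at least $\lim e_t-\varepsilon$, and all delays together cost at least $-\varepsilon$. Infinite plays pay $+\infty$. Hence $U_\ell(\theta)\ge\Lambda'_\ell-2\varepsilon$ near $\tau$.

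*We have $W'_{\ell,r}\le W_{\ell,r}$ at Min locations.* Take any sequence of Min's moves from $(\ell,\nu+\theta)$ up to the first exit, inner handover, or arrival at $\tau$. Say this last event occurs from $\ell''$ at time $\theta''$. Let $\omega$ be the weight of the earlier transitions, and let $r''$ be the minimum of $r$ and the rates of the Min locations visited.

Then $r\theta$ plus the cost of the delays is at least $r''\theta''$, and (2) gives $W'_{\ell,r}\le\omega+W'_{\ell'',r''}$. We bound the last term according to the event.

- For an exit $t$, it is at most $r''\theta''+e_t(\theta'')$.
- For arrival at $\tau$, it is at most $r''\tau+\Lambda_{\ell''}\le r''\tau+z_{\ell''}$.
- For an inner handover $t$ into $m$, it is at most $r''\tau+w(t)+\Lambda_m$. Since $r''\le w(m)$, this is at most $r''\theta''+w(t)+U_m(\theta'')$.

In every case, $W'_{\ell,r}$ is at most $r\theta$ plus the weight of the sequence plus the remaining value. Taking the infimum over all sequences gives $W'_{\ell,r}\le r\theta+U_\ell(\theta)$ for every $\theta\in I$.

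*We have $W'_{\ell,r}\le W_{\ell,r}$ at Max locations.* From $(\ell,r)$, follow options that attain the maximum in (2) for $(\Lambda',W')$. If this never ends, Max can stay among his own locations forever, and $W_{\ell,r}=+\infty$. Otherwise it ends with an option of one of the first two kinds. Replacing $\Lambda'$ by $\Lambda$ does not decrease that option. Since $(\Lambda,W)$ solves (2), the same chain of options gives $W_{\ell,r}\ge W'_{\ell,r}$. ∎

### A.2 Proof of Proposition 20

Only the case $a<b$ remains. Put $d=b-a$. Laps still add $\pm du$, and the one that adds $du$ now has transition weight $-2Ha$. Take $\lambda=0$ if $a>0$, and otherwise take a multiple $\lambda$ of $d$ with $a+\lambda>0$. Then $\alpha,\beta>0$, and transition weights on cycles are again non-negative.

In each step, reset a third clock $z$ at the handover, and guard both answers by $z=0$. Acceptance now forces $v=\delta$.

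After rejection, wait successively until $x$, $y$ and $z$ equal $2H$, resetting each clock at that moment. This takes time $2H$ and restores $(x,y)=(u+\delta,\delta)$. The last phase lasts $\delta$. Giving it to one player and the first two phases to the other costs a constant plus $\pm d\delta$, with the sign of our choice.

Then perform the two original rejection moves in locations of the player who chose $\delta$. Together with the initial delay, they cost a constant, and they restore $u$. After cancelling constants, the steps compute (6) and (7) with $v$ restricted to $\delta$.

Lemmas 17 and 19 and the lower bound in Lemma 18 hold with the same proofs. Inequality (8) is now an equality. Taking $\xi=0$ in it shows by induction that $E_P$ vanishes on $D_P$. The rest of the proof of Theorem 3 is unchanged. ∎
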